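\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\let\ge=\geqslant
\let\le=\leqslant
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Decomposition Complexity of Continuous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study decompositions $T(x,y,z)=t(a(x,y),b(y,z))$ in which $y$ ranges over an $n$-dimensional cube, $x$ and $z$ range over finite sets, and all functions are continuous. We prove that $O(\sqrt n)$ real numbers in $a$ and $b$ always suffice, however large the finite sets are. This is optimal, while differentiable decompositions may need $n/2$ numbers. More generally, in every finite two-layer network whose encoders all see $y$, counting dimensions gives the worst-case capacities up to a constant factor. For individual smooth functions it gives, up to a factor $O(\log n)$, the capacities needed for arbitrarily accurate approximation.
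\end{abstract}

\section{Introduction}

The answer to Hilbert's 13th problem depends on the functions one allows. Kolmogorov and Arnold~\cite{arnold,kolm56,kolm57} built every continuous function on a cube from continuous functions of two variables. Vitushkin~\cite{vitushkin} showed that this fails if the smoothness has to be preserved. Over finite sets, a counting argument rules out compositions of bounded size~\cite{hlm}.

Shen~\cite{shen} singled out a simple quantitative version of the problem. We want to write
$$
T(x,y,z)=t(a(x,y),b(y,z))
$$
with $a$ and $b$ as short as possible. Let us say that Alice computes $a$, Bob computes $b$, and a referee computes $t$. Suppose that the common input $y$ has $n$ bits, while $x$ and $z$ have $O(\log n)$ bits. The players can send $y$ to the referee, and the question is whether they can do much better.

There are two lower bounds in~\cite{shen}. The first one \emph{counts functions} and shows that some predicates need about $n$ bits. The second one \emph{counts values}. If we fix $y$ and try $N$ values of $x$ and $N$ values of $z$, then $2N$ messages determine $N^2$ values of $T$. For a suitable explicit predicate this gives the bound $\sqrt n$ (see also \cite{bgkl,nw,prs}). Shen asks for an explicit predicate with a linear bound. He also asks about the addressing function $y(x+z)$, the cyclic analogue of a function with unexpected sublinear protocols~\cite{al,bgkl}.

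Here we take this model back to the setting of Kolmogorov and Arnold. The common input is now a point of $[0,1]^n$, all functions are continuous, and we count the real numbers sent to the referee. The second lower bound survives. For differentiable functions so does the first. The Kolmogorov--Arnold theorem by itself saves nothing, since its $2n+1$ inner sums together determine $y$. Nevertheless, we show that for continuous functions counting values is the only obstacle, in the following three senses.

\begin{itemize}
\item If $x$ and $z$ range over finite sets of any size, every continuous $T$ has an \emph{exact} decomposition with at most $2\sqrt{2n}+2$ real numbers (Section~\ref{sec:main}).
\item Take any finite network in which some nodes encode $y$ and each output node reads some of the encodings. Up to a factor of $5$ in the capacities, it can compute all continuous functions exactly if and only if counting values does not forbid this (Section~\ref{sec:networks}). For example, any $m\ge n$ continuous functions of $y$ can be stored in $O(\sqrt{mn})$ real numbers so that each is recovered from at most $15$ of them.
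\item For each individual smooth $T$, with $x$ and $z$ in finite sets, counting values gives the cost of arbitrarily accurate \emph{approximation} up to a factor $O(\log n)$ (Section~\ref{sec:approx}).
\end{itemize}

A real number carries infinitely many bits, so these results do not settle Shen's questions about bit strings. They do show that an argument which remains valid for continuous messages cannot get past $O(\sqrt n)$.

The idea is as follows. Bob cannot describe every point of the cube by $O(\sqrt n)$ continuous coordinates. But he can use different coordinates for different $z$, so that each $y$ is described unambiguously for all but $O(\sqrt n)$ values of $z$. Alice takes care of the exceptional values by polynomial interpolation. The difficulty is that the exceptional set depends on $y$ in a very discontinuous way, while Alice's message must be continuous. A duality argument removes this difficulty.

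Several ingredients are classical. The maps in Lemma~\ref{lem:maps} are a version of Kolmogorov's tree-valued functions~\cite{kolm56}, later studied by Sternfeld~\cite{st93}. Testing a superposition formula against measures is also an idea of Sternfeld~\cite{st78}. What we add is a short linear correction shared by all the outputs (Lemma~\ref{lem:correction}) and the dimension-halving construction of Section~\ref{sec:approx}. The division of work between the players resembles coded caching~\cite{mn}. Communication by real numbers has been studied under smoothness assumptions~\cite{abelson,lt}. For continuous messages in Shen's network we know of no earlier general upper bound below the trivial one.

\section{Continuous decomposition complexity}\label{sec:main}

Let $I=[0,1]$ and $n\ge1$. Let $X$ and $Z$ be nonempty finite sets, and let $T\colon X\times I^n\times Z\to\R$ be continuous. The \emph{continuous decomposition complexity} $D(T)$ is the least $u+v$ for which there are continuous maps
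$$
a\colon X\times I^n\to\R^u,\qquad b\colon I^n\times Z\to\R^v,\qquad t\colon\R^u\times\R^v\to\R
$$
with $T(x,y,z)=t(a(x,y),b(y,z))$ everywhere. Distances in $\R^m$ are measured in the maximum norm.

Two observations simplify the upper bounds. First, it is enough to check that the messages \emph{determine} the value. Indeed, let $K$ be compact, let $h\colon K\to\R^m$ and $f\colon K\to\R$ be continuous, and suppose that $h(p)=h(p')$ implies $f(p)=f(p')$. Since $K\to h(K)$ is a quotient map, $f=t\circ h$ for a continuous $t$ on $h(K)$. By Tietze's theorem, $t$ extends to $\R^m$.

Second, if $u,v\ge1$, we may assume that the referee knows $x$ and $z$. Alice can translate the compact sets $a(x,I^n)$ to make them disjoint, and Bob can do the same.

\subsection{Upper and lower bounds}

\begin{theorem}\label{th:main}
\textup{\textbf{(Upper bound)}} For all finite $X,Z$ and every continuous $T\colon X\times I^n\times Z\to\R$ we have $D(T)\le 2\sqrt{2n}+2$.

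\textup{\textbf{(Lower bound)}} Let $N=\lfloor\sqrt n\rfloor$, and arrange the first $N^2$ coordinates of $y$ into a square matrix. Then $T(x,y,z)=y_{x,z}$ has $D(T)\ge N$.

\textup{\textbf{(Differentiable case)}} Let $|X|=|Z|=n$. For almost every $T$ that is linear in $y$, each decomposition with differentiable $a$, $b$, $t$ has $u+v\ge n/2$.
\end{theorem}

We begin with the lower bounds, which are standard. The following lemma plays the role of the pigeonhole principle.

\begin{lemma}\label{lem:bu}
Let $f\colon I^n\to\R^m$ be a $C^1$ map whose derivative has rank $r$ at some interior point, and let $w<r$. Then $f$ is not a uniform limit of maps $t\circ h$ with continuous $h\colon I^n\to\R^w$.
\end{lemma}

\begin{proof}
The map $f$ is injective on a small closed $r$-dimensional ball centered at that point. By compactness, its values at antipodal points of the boundary sphere differ by at least some $\gamma>0$. By the Borsuk--Ulam theorem, $h$ takes equal values at two antipodal points. At one of them the error is at least $\gamma/2$.
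\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
For $T=y_{x,z}$, the messages for all $x$ and all $z$ consist of $N(u+v)$ real numbers and determine $N^2$ coordinates of $y$. So $N(u+v)\ge N^2$ by Lemma~\ref{lem:bu}.

Now let $T(x,y,z)=\langle\ell_{x,z},y\rangle$ with $|X|=|Z|=n$. Differentiating a decomposition at the center of the cube, we get
$$
\ell_{x,z}=\alpha_{x,z}A_x+\beta_{x,z}B_z .
$$
Here $A_x$ is a $u\times n$ matrix, $B_z$ is a $v\times n$ matrix, and $\alpha_{x,z},\beta_{x,z}$ are row vectors. Thus the $n^3$ coefficients of $T$ are fixed polynomials in $2n^2(u+v)$ parameters. If $u+v<n/2$, these polynomials cover a set of measure zero.
\end{proof}

\subsection{Maps that identify a point}

We say that a map $\eta$ \emph{identifies} a point $p$ of its domain if $\eta(p')\ne\eta(p)$ for all $p'\ne p$.

\begin{lemma}\label{lem:maps}
For every $M$ there are continuous maps $\xi_1,\dots,\xi_M\colon I^n\to\R^2$ such that each point of $I^n$ is identified by all but at most $n$ of them.
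\end{lemma}

\begin{proof}
We start with constant maps and modify them in rounds. After each round the image of each map is contained in a finite union of segments.

\emph{One round.} Let a tolerance $\varepsilon>0$ be given, and let $h>0$ be small. Put $\gamma=h/(3M)$ and
$$
G_j=h(\mathbb Z+j/M),\qquad d_j(y)=\min_i\dist(y_i,G_j)\qquad(j=1,\dots,M).
$$
A real number is at distance less than $\gamma$ from at most one of the grids $G_j$. Hence
\begin{equation}\label{eq:grids}
\text{for every $y$, we have $d_j(y)\ge\gamma$ for all but at most $n$ indices $j$.}
\end{equation}

Fix $j$, and let $S$ be a finite union of segments containing the image of $\xi_j$. The set $\{y\in I^n: d_j(y)\ge\gamma/2\}$ consists of finitely many disjoint closed boxes $Q$ of diameter less than $h$. There is a continuous map $\rho\colon I^n\to I^n$ that is constant on each box and moves points by at most $h$. To define it in each coordinate, send every component of $\{\tau\in\R:\dist(\tau,G_j)\ge\gamma/2\}$ to its midpoint, interpolate linearly in the gaps, and truncate the result to $I$.

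We choose $h$ so small that $\xi_j\circ\rho$ is within $\varepsilon/2$ of $\xi_j$, for every $j$. On each box $Q$ the map $\xi_j\circ\rho$ has a constant value $p_Q\in S$. Choose nonzero vectors $v_Q$ of length at most $\varepsilon/2$ that are parallel neither to each other nor to a segment of $S$. If they are short enough, the half-open segments
$$
H_Q=\{p_Q+\tau v_Q: 0<\tau\le1\}
$$
are disjoint from $S$ and from each other. Put $\beta(y)=\min(1,\max(0,2d_j(y)/\gamma-1))$ and
$$
\xi_j'(y)=\begin{cases}p_Q+\beta(y)v_Q&\text{if $y$ lies in a box $Q$,}\\ \xi_j(\rho(y))&\text{otherwise.}\end{cases}
$$
This map is continuous, because $\beta=0$ where $d_j\le\gamma/2$. It is within $\varepsilon$ of $\xi_j$, and its image again lies in a finite union of segments.

If $y\in Q$ and $d_j(y)\ge\gamma$, then $\xi_j'(y)=p_Q+v_Q$. Points outside $Q$ are mapped into the compact set $S\cup\bigcup_{Q'\ne Q}H_{Q'}$, which does not contain $p_Q+v_Q$. So there is $\sigma>0$ such that, for all $j,y,y'$,
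\begin{equation}\label{eq:sep}
d_j(y)\ge\gamma\ \text{ and }\ |y-y'|\ge h\quad\Longrightarrow\quad|\xi'_j(y)-\xi'_j(y')|\ge\sigma .
\end{equation}

\emph{The limit.} In round $m$ we use a tolerance $\varepsilon_m$ and a step $h_m\le1/m$, and we obtain a number $\sigma_m$. Let $\varepsilon_1=1$ and $\varepsilon_{m+1}=\min(\varepsilon_m/2,\sigma_m/8)$. The maps converge uniformly, and the rounds after the $m$th change each of them by at most $\sigma_m/4$ in total. Therefore the limit maps satisfy \eqref{eq:sep} for every round $m$, with $\sigma_m/2$ on the right.

Suppose that $n+1$ of the limit maps fail to identify a point $y$. For each of them choose $y^{(j)}\ne y$ with $\xi_j(y^{(j)})=\xi_j(y)$. Take a round whose step is smaller than all the distances $|y-y^{(j)}|$. By \eqref{eq:grids}, one of these indices has $d_j(y)\ge\gamma$ in that round. This contradicts \eqref{eq:sep}.
\end{proof}

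\subsection{A common correction}

The next lemma is the main step. Its assumption concerns each point separately, while its conclusion provides continuous functions.

\begin{lemma}\label{lem:correction}
Let $K$ be a compact metric space and $E$ a finite set. For each $e\in E$ let $\eta_e$ be a continuous map from $K$ to a metric space, and let $\lambda_e\in\R^s$. Suppose that for every $p\in K$ the vectors $\lambda_e$ indexed by
$$
F(p)=\{e\in E:\eta_e\text{ does not identify }p\}
$$
are linearly independent. Then for any continuous functions $f_e\colon K\to\R$ there are continuous maps $a\colon K\to\R^s$ and $g_e\colon\eta_e(K)\to\R$ such that
$$
f_e(p)=\langle\lambda_e,a(p)\rangle+g_e(\eta_e(p))\qquad\text{for all }e\in E,\ p\in K.
$$
\end{lemma}

\begin{proof}
We have to show that the bounded linear operator
$$
L\colon C(K)^s\oplus\bigoplus_e C(\eta_e(K))\to C(K)^E,\qquad L(a,(g_e))=\bigl(\langle\lambda_e,a\rangle+g_e\circ\eta_e\bigr)_e
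$$
is onto. An operator between Banach spaces is onto if its adjoint is bounded below \cite[Theorem~4.13]{rudin}. By the Riesz theorem, a functional on $C(K)^E$ is a tuple $(\mu_e)$ of finite signed Borel measures. The adjoint sends it to the $\R^s$-valued measure $\nu=\sum_e\lambda_e\mu_e$ together with the image measures $(\eta_e)_*\mu_e$. Using total variation norms, put
$$
\Delta=\sum_{i=1}^s\|\nu_i\|+\sum_e\|(\eta_e)_*\mu_e\|.
$$
It suffices to prove that $\|\mu_e\|=O(\Delta)$ for each $e$, with a constant that does not depend on the measures.

Let $U_e$ be the set of points identified by $\eta_e$. It is a Borel set, since its complement is the union over $m$ of the closed sets
$$
\{p:\ \eta_e(p')=\eta_e(p)\text{ for some $p'$ with }\dist(p,p')\ge1/m\}.
$$

\emph{The mass of $\mu_e$ on $U_e$.} Let $A^+$ and $A^-$ be disjoint compact subsets of $U_e$. Their images under $\eta_e$ are disjoint compact sets whose preimages are exactly $A^+$ and $A^-$. So $\mu_e(A^+)-\mu_e(A^-)\le\|(\eta_e)_*\mu_e\|$. By the Hahn decomposition and inner regularity,
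\begin{equation}\label{eq:good}
|\mu_e|(U_e)\le\|(\eta_e)_*\mu_e\|\le\Delta .
\end{equation}

\emph{The mass of $\mu_e$ outside $U_e$.} The complement of $U_e$ is the union of the finitely many Borel sets $K_F=\{p:F(p)=F\}$ with $F\ni e$. Consider a nonempty $K_F$. By independence, there is a vector $\theta\in\R^s$, depending only on $e$ and $F$, such that $\langle\theta,\lambda_e\rangle=1$ and $\langle\theta,\lambda_{e'}\rangle=0$ for all other $e'\in F$. Then
$$
\mu_e=\langle\theta,\nu\rangle-\sum_{e'\notin F}\langle\theta,\lambda_{e'}\rangle\,\mu_{e'} .
$$
The first term has total variation $O(\Delta)$. For $e'\notin F$ we have $K_F\subseteq U_{e'}$, so $|\mu_{e'}|(K_F)\le\Delta$ by \eqref{eq:good}. Thus $|\mu_e|(K_F)=O(\Delta)$. Summing over $F$ and adding \eqref{eq:good}, we get $\|\mu_e\|=O(\Delta)$.
\end{proof}

Together the two lemmas give a formula in the style of Kolmogorov's. As there, the inner maps $b_z$ do not depend on the function being represented.

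\begin{theorem}\label{th:formula}
Let $Z=\{1,\dots,N\}$, $1\le k\le n$ and $s=\lfloor n/k\rfloor$. There are continuous maps $b_1,\dots,b_N\colon I^n\to\R^{2k}$ such that, for every compact metric space $X$, every continuous $T\colon X\times I^n\times Z\to\R$ can be written as
$$
T(x,y,z)=\sum_{i=0}^{s-1}a_i(x,y)\,z^i+g_z(x,b_z(y))
$$
with continuous real functions $a_i$ and $g_z$.
\end{theorem}

\begin{proof}
Take $Nk$ maps from Lemma~\ref{lem:maps} and split them into $N$ groups of size $k$. Let $b_z$ be the tuple of the maps in group $z$. We apply Lemma~\ref{lem:correction} with
$$
K=X\times I^n,\qquad E=Z,\qquad \eta_z(x,y)=(x,b_z(y)),\qquad\lambda_z=(1,z,\dots,z^{s-1}).
$$
If $\eta_z$ does not identify $(x,y)$, then none of the $k$ maps in group $z$ identifies $y$. For a given $y$ this happens for at most $s$ values of $z$. Any $s$ or fewer of the Vandermonde vectors $\lambda_z$ are independent, so the lemma applies.
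\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Use Theorem~\ref{th:formula} with $k=\lceil\sqrt{n/2}\,\rceil$. Alice sends $a_0,\dots,a_{s-1}$ and Bob sends $b_z(y)$. The referee may be assumed to know $x$ and $z$, so he can compute $T$. Finally, $s\le\sqrt{2n}$ and $2k\le\sqrt{2n}+2$.
\end{proof}

\textbf{Remarks}.

\textbf{1}. Consider the addressing function $T(x,y,z)=y_{(x+z)\bmod n}$ for a table $y$ of real numbers. Its complexity is $\Theta(\sqrt n)$. For the lower bound, put $N=\lfloor\sqrt n\rfloor$ and restrict to $x\in\{0,\dots,N-1\}$ and $z\in\{0,N,\dots,(N-1)N\}$. This gives the function $y_{x,z}$ of Theorem~\ref{th:main}.

\textbf{2}. Nonlinear messages help even for linear functions. For almost every linear $T$ with $|X|=|Z|=n$, linear protocols cost $\Theta(n)$ and continuous ones cost $O(\sqrt n)$.

\section{Applications to other networks}\label{sec:networks}

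A \emph{two-layer network} consists of a finite set of \emph{cells}, a finite set $E$ of \emph{queries}, and a nonempty set $\Gamma(e)$ of cells for each query $e$. Each cell $c$ has a positive integer \emph{capacity} $w_c$. The network \emph{computes} a family $(f_e)_{e\in E}$ of real functions on $I^n$ if there are continuous maps $a_c\colon I^n\to\R^{w_c}$ and continuous functions $t_e$ such that
$$
f_e(y)=t_e\bigl((a_c(y))_{c\in\Gamma(e)}\bigr)\qquad\text{for all $e$ and $y$.}
$$
In Shen's network the cells are the elements of $X\sqcup Z$, and the query $(x,z)$ reads the cells $x$ and $z$.

For a set $F$ of queries, let $\Gamma(F)$ be the set of cells they read. For a set $B$ of cells, let $w(B)=\sum_{c\in B}w_c$. Counting values leads to the condition
\begin{equation}\label{eq:count}
w(\Gamma(F))\ge\min(|F|,n)\qquad\text{for all }F\subseteq E.
\end{equation}

\begin{theorem}\label{th:networks}
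\textup{\textbf{(1)}} If a two-layer network computes every family of continuous functions on $I^n$, it satisfies \eqref{eq:count}.

\textup{\textbf{(2)}} If it satisfies \eqref{eq:count}, then the same network with capacities $3w_c+2$ computes every family of continuous functions on $I^n$.
\end{theorem}

\begin{proof}
\textbf{1}. Let $\min(|F|,n)$ queries of $F$ ask for different coordinates of $y$, and apply Lemma~\ref{lem:bu}.

\textbf{2}. Take $\sum_c(w_c+1)$ maps from Lemma~\ref{lem:maps} and distribute them so that cell $c$ gets $w_c+1$ maps. Let $s=\sum_cw_c$, and distribute the coordinates of $\R^s$ so that cell $c$ gets $w_c$ coordinates. Let $\eta_e$ be the tuple of all the maps that belong to cells in $\Gamma(e)$. Let $\lambda_e\in\R^s$ be supported on the coordinates that belong to these cells. We choose the entries in these positions, over all $e$, to be algebraically independent over $\mathbb Q$.

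We check the assumption of Lemma~\ref{lem:correction} for $K=I^n$. Suppose that $F=F(y)$ is nonempty. No map that belongs to a cell of $\Gamma(F)$ identifies $y$, so
$$
w(\Gamma(F))+|\Gamma(F)|\le n .
$$
Hence every $F'\subseteq F$ has $w(\Gamma(F'))<n$, and \eqref{eq:count} gives $w(\Gamma(F'))\ge|F'|$. By Hall's theorem, we can choose distinct coordinates for the queries $e\in F$, each in the support of its own $\lambda_e$. The corresponding minor is a nonzero integer polynomial in the algebraically independent entries, so it does not vanish. Thus the vectors $\lambda_e$, $e\in F$, are independent.

Lemma~\ref{lem:correction} now gives $f_e=\langle\lambda_e,a\rangle+g_e\circ\eta_e$. Cell $c$ stores its $w_c$ coordinates of $a(y)$ and the values of its $w_c+1$ plane-valued maps. These are $3w_c+2$ numbers, and the cells of $\Gamma(e)$ determine $f_e(y)$.
\end{proof}

In particular, the trade-off between the two channels in Theorem~\ref{th:formula} is optimal up to a constant factor. Suppose that channels of positive widths $u$ and $v$ suffice for all $T$. Applying \eqref{eq:count} to $2v+1$ values of $x$ and $2u+1$ values of $z$, we get $4uv+u+v\ge n$.

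Our next example is the simultaneous-message model with more players~\cite{bgkl}.

\begin{corollary}
Let $k\ge2$, and let $T(x_1,\dots,x_k,y)$ be continuous in $y\in I^n$, with each $x_j$ in a finite set. Suppose that player $j$ sees $y$ and all the indices except $x_j$, and that the referee knows the indices. Then $T$ can be computed exactly from simultaneous continuous messages with at most $3n^{1/k}+5k$ real numbers in total. Some such functions need at least $\lfloor n^{1/k}\rfloor$ numbers.
\end{corollary}

\begin{proof}
The queries are the tuples $(x_1,\dots,x_k)$. The cells of player $j$ are the tuples with the $j$th entry omitted. By the Loomis--Whitney inequality~\cite{lw}, the sizes of these $k$ projections of a set $F$ have product at least $|F|^{k-1}$. So their sum $|\Gamma(F)|$ is at least $k|F|^{1-1/k}$. With all capacities equal to $w=\lceil n^{1/k}/k\rceil$ we get
$$
w(\Gamma(F))\ge n^{1/k}|F|^{1-1/k}\ge\min(|F|,n).
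$$
By Theorem~\ref{th:networks}, it is enough to send $k(3w+2)\le3n^{1/k}+5k$ numbers.

For the lower bound, let $N=\lfloor n^{1/k}\rfloor$ and $T=y_{x_1,\dots,x_k}$ with $x_j\in\{1,\dots,N\}$. Each player has $N^{k-1}$ cells, and all the cells together determine $N^k$ coordinates. It remains to use Lemma~\ref{lem:bu}.
\end{proof}

A two-layer network can also be viewed as a static data structure with non-adaptive queries. Condition \eqref{eq:count} is then an expansion property. The same kind of property governs Siegel's bounds for highly independent hash functions~\cite{siegel}, and it holds for a random network.

\begin{corollary}
Let $S\ge n$, $q\ge2$ and $18m\le S(S/n)^{q-2}$. Then any $m$ continuous functions on $I^n$ are computed by a network with $S$ cells of capacity $5$ in which each query reads at most $q$ cells.
\end{corollary}

\begin{proof}
Let each query choose $q$ cells uniformly and independently. For $i\le n$, the probability that some $i$ queries read fewer than $i$ cells is at most
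$$
\binom mi\binom Si\Bigl(\frac iS\Bigr)^{qi}\le\Bigl(\frac{9m}{S}\Bigl(\frac iS\Bigr)^{q-2}\Bigr)^i\le2^{-i}.
$$
These probabilities sum to less than $1$. So some choice satisfies \eqref{eq:count} with all $w_c=1$, and Theorem~\ref{th:networks} applies.
\end{proof}

For $m\ge n$ we may take $q=3$ and $S=\lceil\sqrt{18mn}\,\rceil$, or $S=2n$ and $q=\lceil\log_2(m/n)\rceil+6$. Differentiable maps behave very differently. For them, counting parameters as in Theorem~\ref{th:main} gives $5qm+5Sn\ge mn$ for almost every linear family. So $q\ge n/10$ whenever $S\le m/10$.

\section{Approximate decomposition}\label{sec:approx}

So far we have considered the worst function. We now fix the functions and ask whether counting values gives the right answer for them. We prove that it does, up to a logarithmic factor, if an arbitrarily small error is allowed.

A network \emph{approximates} a family $(f_e)$ if for every $\varepsilon>0$ it computes a family uniformly within $\varepsilon$ of $(f_e)$. The capacities are not allowed to depend on $\varepsilon$. By \emph{smooth} we mean $C^\infty$ in a neighborhood of $I^n$. For a smooth family and $F\subseteq E$, write $f_F=(f_e)_{e\in F}$, and let $r(F)$ be the maximal rank of the derivative of $f_F$ on $I^n$. The counting condition becomes
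\begin{equation}\label{eq:rank}
w(\Gamma(F))\ge r(F)\qquad\text{for all }F\subseteq E.
\end{equation}

\begin{theorem}\label{th:individual}
Let $(f_e)$ be a family of smooth functions on $I^n$, and let $\ell=\lfloor\log_2n\rfloor+1$.

\textup{\textbf{(1)}} If a two-layer network approximates this family, then \eqref{eq:rank} holds.

\textup{\textbf{(2)}} If \eqref{eq:rank} holds, then the same network with capacities $8\ell w_c$ approximates this family.
\end{theorem}

We use the following known facts about topological dimension.
\begin{itemize}
\item[(a)] For separable metric spaces, dimension is monotone under inclusion and subadditive under products. A countable union of closed sets of dimension at most $d$ has dimension at most $d$~\cite{hw}.
\item[(b)] We have $\dim f_F(I^n)\le r(F)$. Indeed, a $C^\infty$ map sends the points where its rank is at most $r$ to a set of Hausdorff dimension at most $r$ \cite[3.4.3]{federer}, and topological dimension is at most Hausdorff dimension \cite[Chapter~VII]{hw}.
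\item[(c)] Ostrand's theorem~\cite{ostrand}: let $K$ be a compact metric space with $\dim K\le d$. For all $M$ and $\delta>0$ there are $M$ finite families, each consisting of disjoint open sets of diameter less than $\delta$, such that any $d+1$ of these families together cover $K$.
\end{itemize}

In (c), let $U_i$ be the union of the $i$th family. We will need continuous functions $\beta_i\colon K\to[0,1]$ that vanish outside $U_i$ and satisfy
\begin{equation}\label{eq:bumps}
\text{at each point of $K$, we have $\beta_i=1$ for all but at most $d$ indices $i$.}
\end{equation}
By compactness, $\beta_i(p)=\min(1,\dist(p,K\setminus U_i)/\sigma)$ works for small $\sigma>0$. (If $U_i=K$, we take $\beta_i=1$.)

\begin{proof}[Proof of Theorem~\ref{th:individual}]
\textbf{1}. The set where the rank is maximal is relatively open in $I^n$, so it contains an interior point. Apply Lemma~\ref{lem:bu} to $f_F$.

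\textbf{2}. The construction has $\ell$ levels. At each level most cells describe the current data approximately. The queries that read no such cell are passed to the next level, and their data has at most half the dimension. To keep everything continuous, we pass them with weights.

Fix $\delta>0$. We construct continuous weights $\psi^j_c\colon I^n\to[0,1]$ for $j=0,\dots,\ell$, starting with $\psi^0_c=1$. Given the weights of level $j$, put
$$
\psi^j_e=\prod_{c\in\Gamma(e)}\psi^j_c,\qquad
\Phi_j=\bigl((\psi^j_c)_c,\ (\psi^j_ef_e)_e\bigr),\qquad K_j=\Phi_j(I^n).
$$
We maintain the inequality $\dim K_j\le d_j:=\lfloor n/2^j\rfloor$. For $j=0$ it follows from (b).

\emph{The messages of level $j<\ell$.} Apply (c) to $K_j$ with $d=d_j$ and $M=4\sum_cw_c$, and give $4w_c$ families to each cell $c$. Number the nonempty sets in each family by positive integers. Let $\kappa_i(y)$ be the number of the set of family $i$ that contains $\Phi_j(y)$, or $0$ if there is none. We write $\beta_i(y)$ for $\beta_i(\Phi_j(y))$. For each of its families, a cell stores the pair
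$$
\bigl(\beta_i(y),\ \beta_i(y)\kappa_i(y)\bigr).
$$
This pair is continuous, because $\kappa_i$ is bounded and is locally constant where $\beta_i>0$. So cell $c$ stores $8w_c$ numbers per level. The new weights are
$$
\psi^{j+1}_c=\psi^j_c\prod_{i\text{ given to }c}(1-\beta_i).
$$

\emph{The dimension is halved.} Fix $y$ and let $B=\{c:\psi^{j+1}_c(y)>0\}$. Every family given to a cell of $B$ has $\beta_i(y)<1$, so \eqref{eq:bumps} gives
\begin{equation}\label{eq:small}
4w(B)\le d_j .
\end{equation}
Let $F_B=\{e:\Gamma(e)\subseteq B\}$. The only coordinates of $\Phi_{j+1}(y)$ that can be nonzero are those indexed by $B$ and $F_B$. So, for some integer $m$, the point $\Phi_{j+1}(y)$ lies in the image of the compact set
$$
[1/m,1]^B\times f_{F_B}(I^n)
$$
under the map
$$
\bigl((\psi_c),(v_e)\bigr)\mapsto\Bigl((\psi_c),\ \bigl(v_e\textstyle\prod_{c\in\Gamma(e)}\psi_c\bigr)\Bigr),
$$
with zeros in all other coordinates. This map is continuous and injective, so it is an embedding. By (a), (b), \eqref{eq:rank} and \eqref{eq:small}, its image has dimension at most
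$$
|B|+r(F_B)\le|B|+w(B)\le2w(B)\le d_j/2 .
$$
There are countably many pairs $(B,m)$, so (a) gives $\dim K_{j+1}\le\lfloor d_j/2\rfloor=d_{j+1}$.

At the last level we have $d_{\ell-1}=1$, and \eqref{eq:small} forces $B$ to be empty. Thus all the weights $\psi^\ell_c$ vanish.

\emph{Decoding.} Fix a query $e$. Since $\psi^0_e=1$ and $\psi^\ell_e=0$,
$$
f_e=\sum_{j=0}^{\ell-1}(\psi^j_e-\psi^{j+1}_e)f_e .
$$
Consider one level $j$, and renumber the families given to the cells of $\Gamma(e)$ as $1,\dots,k$. Then
\begin{equation}\label{eq:decode}
(\psi^j_e-\psi^{j+1}_e)f_e=\sum_{i=1}^k\Bigl(\beta_i\prod_{i'<i}(1-\beta_{i'})\Bigr)\,\psi^j_ef_e .
\end{equation}
The coefficients in parentheses are nonnegative, and their sum is at most $1$.

Recall that $\psi^j_ef_e$ is a coordinate of $\Phi_j$. Pick a point in each set of family $i$. Let $h_i\colon\R\to\R$ be a bounded continuous function that maps the number of each set to this coordinate of the chosen point. Where $\beta_i>0$, we have $|h_i(\kappa_i)-\psi^j_ef_e|\le\delta$. So replacing $\psi^j_ef_e$ by $h_i(\kappa_i)$ in the $i$th term of \eqref{eq:decode}, for every $i$, changes the sum by at most $\delta$.

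The new sum is a continuous function of the numbers stored in $\Gamma(e)$. Indeed, $(\beta,\tau)\mapsto\beta h_i(\tau/\beta)$, extended by zero at $\beta=0$, is continuous on $\R^2$. Adding the levels, we obtain $f_e$ with error at most $\ell\delta$, and $\delta$ was arbitrary.
\end{proof}

Let us return to ternary functions. Let $\widetilde D(T)$ be the least $m$ such that $T$ is a uniform limit of functions with $D\le m$. For $T$ smooth in $y$, put
$$
R(T)=\max\frac{\dim\operatorname{span}\{\nabla_yT(x,y,z):x\in X',\ z\in Z'\}}{|X'|+|Z'|},
$$
where the maximum is over $y\in I^n$ and nonempty $X'\subseteq X$, $Z'\subseteq Z$.

\begin{corollary}\label{cor:rank}
If $X$ and $Z$ are finite and $T$ is smooth in $y$, then
$$
R(T)\le\widetilde D(T)\le16\,(R(T)+1)(\log_2n+1).
$$
\end{corollary}

\begin{proof}
For the left inequality, apply Theorem~\ref{th:individual}(1) to $F=X'\times Z'$, with all capacities equal to $\widetilde D(T)$. (If $\widetilde D(T)=0$, then $T$ is constant.) For the right one, let all capacities be $\lfloor R(T)\rfloor+1$. Each $F$ lies in the product of its two projections, so \eqref{eq:rank} holds and Theorem~\ref{th:individual}(2) applies.
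\end{proof}

\textbf{Remark}. For a predicate on bit strings, each $y$ defines a bipartite graph, and $a$ and $b$ are adjacency labels of its vertices. The implicit graph conjecture~\cite{knr} predicted that a hereditary class has labels of logarithmic length whenever counting its graphs permits this. It was refuted by Hatami and Hatami~\cite{hh}. Corollary~\ref{cor:rank} says that the analogous principle for real labels and approximate decoding is true up to a logarithmic factor.

Approximation also lets us make all three arguments real.

\begin{corollary}\label{cor:real}
Every continuous $T\colon I\times I^n\times I\to\R$ is a uniform limit of functions $t(a(x,y),b(y,z))$ with continuous $a,b,t$ and $u+v\le4\sqrt n+6$.
\end{corollary}

\begin{proof}
Take $N$ equally spaced nodes $0=z_1<\dots<z_N=1$ and the corresponding piecewise linear hat functions $\theta_j$. As $N$ grows, the functions $T_N=\sum_j\theta_j(z)T(x,y,z_j)$ converge uniformly to $T$. Apply Theorem~\ref{th:formula} to $(x,y,j)\mapsto T(x,y,z_j)$, with $X=I$ and $k=\lceil\sqrt n/2\rceil$. Alice sends $x$ and all the $a_i(x,y)$. Bob sends
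$$
z,\qquad\sum_{j\text{ even}}\theta_j(z)b_j(y),\qquad\sum_{j\text{ odd}}\theta_j(z)b_j(y).
$$
At most one $\theta_j(z)$ of each parity is nonzero. So the messages determine $b_j(y)$ whenever $\theta_j(z)\ne0$, and hence they determine $T_N$. Their total length is $2+\lfloor n/k\rfloor+4k\le4\sqrt n+6$.
\end{proof}

\subsection*{Remarks and questions}

\textbf{1}. In Theorem~\ref{th:formula} the variable $x$ may be real, but $z$ must range over a finite set, because the constant in the proof of Lemma~\ref{lem:correction} depends on that set. Does Corollary~\ref{cor:real} have an exact version with $O(\sqrt n)$ numbers?

\textbf{2}. Is the logarithmic factor in Theorem~\ref{th:individual} necessary? Can $D(T)$ be much larger than $\widetilde D(T)$ for a function that is linear in $y$?

\textbf{3}. Shen used decomposition complexity to prove lower bounds for non-uniform cellular automata that answer as soon as possible. Suppose that the inputs are $n$ real numbers, the transitions are continuous, and each cell holds $d$ real numbers. How small can $d$ be if such automata are to compute every continuous function on $I^n$?

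\end{document}
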